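# Portfolio liquidation in dark pools with endogenous price impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N\ge3$ investors with identical quadratic risk costs who unwind portfolios of $n$ correlated assets over an infinite, discounted horizon. They trade with one another at an exchange, modeled as a continuous double auction, and in a dark pool that crosses orders pro rata at Poisson times. The price impact matrix is therefore an equilibrium outcome. We study symmetric Markov ex post equilibria in which both venues are active. Strategies may be nonlinear and time dependent, but must be Lipschitz and differentiable at the origin.

If the dark pool price reflects any part of the price impact, the stationary linear equilibria correspond one to one to the solutions of a single matrix equation. In each of them, price impact and liquidation costs are higher for every portfolio than without the dark pool. We then determine exactly when an equilibrium, linear or not, exists: there is a critical crossing intensity, characterized by a monotone matrix recursion. If the assets are crossed independently at a common rate, the critical rate is the reciprocal of the largest eigenvalue of the correlation matrix, up to constants that are optimal and independent of $n$. For a fixed positive average correlation it is thus of order $1/n$. If all assets are crossed simultaneously, it depends neither on $n$ nor on the correlations. If the dark pool trades at the unaffected price, the linear equilibrium and the threshold are explicit.

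## 1 Introduction

A dark pool matches undisplayed orders at a price borrowed from an exchange. For an individual investor, this is a free option to avoid price impact. Kratz and Schöneborn (2015) determine how the option should be used to liquidate a portfolio. They show that the liquidation costs fall as executions become more frequent. They also find that the optimal order in one asset depends on the whole portfolio and can exceed the position in that asset, because it hedges the other positions.

Their analysis holds the price impact matrix fixed. However, the investor's counterparties at the exchange have the same option, and their willingness to trade is what determines price impact. We ask what the dark pool does to price impact and to liquidation costs once this is taken into account, and whether the two venues can coexist at all. For a single asset, Antill and Duffie (2021) show that crossing at the exchange price lowers depth and welfare, and that linear equilibria disappear when crossings are too frequent. In this paper we solve the problem for portfolios. The hedging role of dark orders changes the order of magnitude of the answer.

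In our model, $N$ investors continuously submit supply schedules to the exchange and orders to the dark pool. Sets of assets are crossed at the jump times of independent Poisson processes. This covers the asset-by-asset executions of Kratz and Schöneborn and the balanced executions suggested in their introduction. A parameter $\kappa\in[0,1]$ measures how much of the price impact enters the dark pool price. They assume $\kappa=0$, while a pool pegged to the exchange has $\kappa=1$. By an equilibrium we always mean a symmetric Markov ex post equilibrium in which both venues are active and the regularity conditions of Definition 2.1 hold.

The results are governed by one number, the *effective intensity* $\gamma_1$. If asset $i$ is crossed on its own at rate $\theta_i$ and $R$ is the correlation matrix, then $\gamma_1$ is the largest eigenvalue of $(\sqrt{\theta_i\theta_j}\,R_{ij})_{i,j}$. We prove the following.

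1. For $\kappa=0$, an equilibrium exists if and only if $\gamma_1<r(N-2)$, where $r$ is the discount rate. The linear equilibrium is unique and explicit. The exchange loses exactly enough depth to cancel the benefit of the dark pool for every portfolio.
2. For $\kappa>0$, we find all stationary linear equilibria. In each of them, cross impact is symmetric, and both price impact and liquidation costs are strictly larger in every direction than without the dark pool.
3. For $\kappa>0$, we give a necessary and sufficient condition for the existence of an equilibrium, including nonlinear and time dependent ones. As the intensities are scaled up, existence ends at a single critical value. At that value, $\gamma_1$ lies between two optimal constants that depend only on $r$, $N$ and $\kappa$.
4. With a common crossing rate and a fixed positive average correlation, the critical rate is consequently of order $1/n$. Simultaneous crossing of all assets restores the single asset threshold, and no other schedule sustains a higher average crossing rate.

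Thus a level of dark trading that is harmless for each asset in isolation can be incompatible with a functioning market for the portfolio.

The main difficulty is the non-Riccati term $C\tilde CC$ found by Kratz and Schöneborn. It is now coupled to an unknown, possibly non-symmetric price impact matrix. For one asset the equilibrium conditions reduce to a quadratic equation. For $n$ assets they can have $2^n$ or more solutions. We first use a scaling argument to show that every equilibrium yields a solution of a matrix differential system. We then show that this system is a gradient flow, which reduces existence to the stationary case. Finally, the stationary equation involves a rational function whose critical points are all real. By Loewner's theorem, the relevant inverse branch reverses the matrix order. This gives the comparison principle from which the threshold follows.

The model has several restrictions. Investors have identical preferences and face neither a deadline nor a limit on order sizes. Their schedules may depend on the prices of all assets. We do not treat asymmetric or history dependent equilibria. Beyond the threshold, our results exclude that both venues are fully active, but do not say which one gives way.

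The paper draws on two lines of research. The first is optimal liquidation with exogenous price impact, following Almgren and Chriss (2001). Kratz (2014) adds adverse selection to the single asset dark pool model. Fu, Ruf, Shi and Xu (2026) solve the multi asset problem with quadratic adverse selection costs and random coefficients. Klöck, Schied and Sun (2012) study price manipulation for one asset, and we borrow the parameter $\kappa$ from them. Cordoni and Lillo (2020) relate instabilities in market impact games without dark pools to the spectrum of a given cross impact matrix. In all these papers, price impact is an input.

The second line derives price impact from strategic trading. Our exchange is the dynamic double auction of Vayanos (1999) and Du and Zhu (2017). For multi asset double auctions, see Rostek and Weretka (2015) and Rostek and Yoon (2021). Hendershott and Mendelson (2000), Zhu (2014) and Duffie and Zhu (2017) study crossing mechanisms for one asset. The closest work is Antill and Duffie (2021). The combination of a double auction with Poisson crossing sessions is theirs, as are the single asset phenomena recalled in Section 4.1. What is new here is the multi asset solution, the role of correlation and of the timing of executions, and the extension of non-existence beyond stationary linear strategies.

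Section 2 describes the model. Section 3 states the main results, and Section 4 discusses properties of the equilibria. The proofs are in Sections 5 and 6. The appendix states three classical theorems that we use.

## 2 Model description

There are $N\ge3$ investors and $n$ assets. The fundamental prices form a martingale with positive definite covariance matrix $\Sigma$ per unit of time. Holding $x\in\mathbb R^n$ causes risk costs at rate $\alpha x^\top\Sigma x$, where $\alpha>0$. Costs are discounted at rate $r>0$. Equivalently, positions are settled at their fundamental value at an independent exponential time. We quote transaction prices as *discounts* $p\in\mathbb R^n$ to the fundamental price, which then drops out of expected costs. Put
$$G:=\frac{\alpha\Sigma}{r},\qquad C_0:=\frac{G}{N-1}.$$
An investor who never trades has costs $x^\top Gx$.

A profile of positions is $\mathbf x=(x^1,\dots,x^N)$. Its mean $\bar x$ is unchanged by trading. The efficient allocation gives $\bar x$ to everybody, so investor $a$ has to liquidate $y^a:=x^a-\bar x$. The competitive discount is $p^*:=2G\bar x$.

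Inequalities between symmetric matrices refer to the positive definite order. Functions of symmetric matrices are defined through their eigenvalues.

### 2.1 The primary exchange

At time $t$, an investor with position $x$ offers to sell at rate $\xi(t,x,p)\in\mathbb R^n$ if the discount is $p$. The exchange chooses $p$ so that the selling rates add up to zero. If investor $a$ sells at rate $u$ and the others use the schedule $\xi$, the discount is determined by
$$u+\sum_{b\ne a}\xi(t,X^b(t-),p)=0. \tag{2.1}$$

### 2.2 Order execution in the dark pool

Let $\mathcal S$ be a family of nonempty subsets of $\{1,\dots,n\}$. The assets in $S\in\mathcal S$ are crossed at the jump times of a Poisson process $\pi_S$ with intensity $\theta_S>0$, and these processes are independent. We assume that every asset belongs to some $S\in\mathcal S$, except in the benchmark $\mathcal S=\emptyset$ without a dark pool. The pool is *asynchronous* if $\mathcal S$ consists of the singletons, and *balanced* if $\mathcal S=\{\{1,\dots,n\}\}$.

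For each $S$, an investor maintains a sell order $\eta_S(t,x,p)$ in the space $\mathbb R^S$ of vectors supported on $S$. Orders are matched pro rata, asset by asset. If $e^1,\dots,e^N$ are the orders in one asset, and $V_\pm=\sum_b(e^b)^\pm$ are the sell and buy volumes, investor $a$ sells
$$\min(V_+,V_-)\Big(\frac{(e^a)^+}{V_+}-\frac{(e^a)^-}{V_-}\Big),\qquad \frac00:=0 .$$
This rule is Lipschitz and positively homogeneous in the orders. The fills add up to zero, and orders that add up to zero are filled completely. We write $q^a_S\in\mathbb R^S$ for the vector of fills.

Dark trades take place at the discount $p^*+\kappa(p-p^*)$, where $\kappa\in[0,1]$. For $\kappa=1$ this is the exchange price. For $\kappa<1$, the operator needs an outside source for $p^*$.

### 2.3 Trading strategies

**Definition 2.1.** A *strategy* consists of continuous functions $\xi$ and $(\eta_S)_{S\in\mathcal S}$ of $(t,x,p)\in[0,\infty)\times\mathbb R^n\times\mathbb R^n$ with the following properties.

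(i) They vanish at $(x,p)=(0,0)$ and are Lipschitz in $(x,p)$, uniformly in $t$.

(ii) They are differentiable in $(x,p)$ at $(0,0)$, and the derivatives are continuous in $t$.

(iii) The exchange is active: for some $c>0$ and all arguments,
$$(p-p')^\top\big(\xi(t,x,p)-\xi(t,x,p')\big)\le-c|p-p'|^2 .$$

(iv) The dark pool is active: $\partial_x\eta_{S,i}(t,0,0)\neq0$ for all $t$ and all $i\in S\in\mathcal S$.

A strategy is *stationary* if it does not depend on $t$. It is *linear* if it is linear in $(x,p)$ and all dark orders are filled completely whenever everybody follows it.

By (i) and (iii), the clearing discount exists, is unique, and is Lipschitz in the positions and in $u$. In (2.1), choosing $u$ is therefore equivalent to choosing $p$.

### 2.4 Cost functional and equilibrium

Fix an initial time $t$ and a profile $\mathbf x$, and let all investors except $a$ follow a given strategy. Investor $a$ chooses a selling rate $u$ and dark orders. These must be predictable, and square integrable with respect to $\mathbb P\otimes ds$ on bounded time intervals. Her position satisfies
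$$dX^a=-u\,ds-\sum_Sq^a_S\,d\pi_S,$$
and the other positions evolve in the same way. Her costs are
$$\mathbb E\int_t^\infty e^{-r(s-t)}\Big(\alpha X^{a\top}\Sigma X^a+p^\top u+\sum_S\theta_S\big(p^*+\kappa(p-p^*)\big)^\top q_S^a\Big)ds. \tag{2.2}$$
Her choice is *admissible* if every term in (2.2) is absolutely integrable.

**Definition 2.2.** A strategy is an *equilibrium* if, for all $t$, $\mathbf x$ and $a$, following it is admissible and minimizes (2.2) when the others follow it. We denote the resulting costs by $J^a(t,\mathbf x)$.

A deviating investor knows the whole profile, whereas the strategy uses only her own position and the price. An equilibrium thus remains one when positions are private information. This is the usual notion of ex post equilibrium.

### 2.5 Hamilton–Jacobi–Bellman equation

For $C>0$, let $C_S^+$ be the inverse of the principal submatrix $C_{SS}$, padded with zeros, and put
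$$\tilde C:=\sum_{S\in\mathcal S}\theta_SC_S^+ .$$
For an asynchronous pool, this is the matrix $\operatorname{diag}(\theta_i/c_{ii})$ of Kratz and Schöneborn.

We look for matrix functions $C=C^\top>0$ and $M$ such that
$$\xi=2MC_0\big(x-\tfrac12G^{-1}p\big),\qquad \eta_S=C_S^+C\big(x-\tfrac12G^{-1}p\big) \tag{2.3}$$
is an equilibrium with costs
$$w(t,y)=\bar x^\top G\bar x+p^{*\top}y+y^\top C(t)y,\qquad y=y^a. \tag{2.4}$$
The first two terms are the costs in a frictionless competitive market. We call the last term the *liquidation costs*.

Suppose that the other investors use the schedule $\xi$ in (2.3). Write $Y=X^a-\bar x$ and $\delta=p-p^*$. Their positions add up to $(N-1)\bar x-Y$, however their dark orders are rationed. Hence (2.1) becomes
$$u=M\delta+2MC_0Y.$$
Thus $\Lambda:=M^{-1}$ is the price impact matrix. For continuously differentiable $C$ and $T>t$, Itô's formula gives
$$\text{costs on }[t,T]+\mathbb E\big[e^{-r(T-t)}w(T,Y(T))\big]=w(t,y)+\mathbb E\int_t^Te^{-r(s-t)}H(s,Y,\delta,q^a)\,ds, \tag{2.5}$$
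where
$$
\begin{aligned}
H(t,y,\delta,q)={}&y^\top\big(C'+r(G-C)\big)y+(M\delta+2MC_0y)^\top(\delta-2Cy)\\
&+\sum_S\theta_S\big(q_S^\top Cq_S+q_S^\top(\kappa\delta-2Cy)\big).
\end{aligned}
$$
The HJB equation requires $H$ to have minimum zero at $\delta=0$, $q_S=C_S^+Cy$. The first order condition in $\delta$ and the vanishing of $H$ read
$$2M^\top C-2MC_0=\kappa\,\tilde CC, \tag{2.6}$$
$$C'=r(C-G)+2C_0M^\top C+2CMC_0+C\tilde CC. \tag{2.7}$$

**Proposition 2.3.** *Let $C$ and $M$ be constant symmetric positive definite solutions of (2.6) and (2.7) with $M\ge\frac{\kappa^2}{4}\tilde C$. Then (2.3) is a stationary linear equilibrium with costs (2.4).*

*Proof.* The conditions of Definition 2.1 hold. For (iv), note that $C_S^+C$ is the identity on $\mathbb R^S$. Completing squares and using (2.6) and (2.7), we get
$$H=\delta^\top\big(M-\tfrac{\kappa^2}4\tilde C\big)\delta+\sum_S\theta_S\,v_S^\top Cv_S\ge0,\qquad v_S:=q_S-C_S^+\big(Cy-\tfrac\kappa2\delta\big).$$

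If everybody follows (2.3), then $p=p^*$, the orders $C_S^+CY^b$ add up to zero, and $H=0$. The dynamics of $Y$ then do not depend on $\bar x$. Applying (2.5) with $\bar x=0$ gives
$$\mathbb E\int_t^\infty e^{-r(s-t)}\alpha Y^\top\Sigma Y\,ds\le y^\top Cy,$$
so following the strategy is admissible.

For any admissible choice, $e^{-rT}\mathbb E|Y(T)|^2\to0$ along some sequence $T\to\infty$. By (2.5), the costs are at least $w(t,y)$, with equality for (2.3). ∎

## 3 Main results

Let $\gamma_1\ge\dots\ge\gamma_n$ be the eigenvalues of $\Sigma^{1/2}\tilde\Sigma\Sigma^{1/2}$, where $\tilde\Sigma=\sum_S\theta_S\Sigma_S^+$. We call $\gamma_1$ the *effective intensity*. For a balanced pool it equals the crossing rate. For an asynchronous pool it is the largest eigenvalue of $(\sqrt{\theta_i\theta_j}R_{ij})_{i,j}$.

The effective intensity is the best constant in $\Sigma\tilde\Sigma\Sigma\le\gamma_1\Sigma$. In the asynchronous case, the matrix inequality of Kratz and Schöneborn says that $\gamma_1\le\sum_i\theta_i$.

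### 3.1 Reduction to a matrix system

The system (2.6), (2.7) was derived from an ansatz, but it governs every equilibrium.

**Theorem 3.1.** *Consider any equilibrium and put $M(t):=-(N-1)\,\partial_p\xi(t,0,0)$. There is a continuously differentiable function $C$ with $0<C(t)\le G$ such that (2.6) and (2.7) hold and*
$$\lim_{\varepsilon\downarrow0}\varepsilon^{-2}J^a(t,\varepsilon\mathbf x)=x^{a\top}C(t)x^a\qquad\text{whenever }\bar x=0. \tag{3.1}$$
*If the equilibrium is linear, it is given by (2.3), and its costs are given by (2.4) for all profiles.*

### 3.2 Crossing at the unaffected price

**Theorem 3.2.** *Let $\kappa=0$ or $\mathcal S=\emptyset$. An equilibrium exists if and only if $\gamma_1<r(N-2)$. In that case there is exactly one linear equilibrium. It is stationary and satisfies*
$$C=C_0,\qquad \Lambda^{-1}=\frac{r(N-1)}{4\alpha}\Big(r(N-2)\Sigma^{-1}-\tilde\Sigma\Big).$$

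In particular, the market without a dark pool has liquidation costs $y^\top C_0y$ and price impact
$$\Lambda_0:=\frac{4}{r(N-2)}\,C_0 .$$
A pool with $\kappa=0$ removes depth from the exchange and leaves all costs unchanged.

### 3.3 Crossing at an affected price

From now on let $0<\kappa\le1$ and $\mathcal S\neq\emptyset$. We measure costs relative to the benchmark by putting
$$Z:=C_0^{-1/2}CC_0^{-1/2},\qquad D(Z):=C_0^{1/2}\tilde CC_0^{1/2}.$$
The map $D$ takes positive definite values, reverses the matrix order, and satisfies $D(sZ)=D(Z)/s$. The eigenvalues of $D(I)$ are $\gamma_1,\dots,\gamma_n$. Define
$$\phi(z):=\frac{r(N-1-z)(z-1)}{z^2(z-1+2\kappa)},\qquad \ell(z):=\frac{2z(z-1+2\kappa)}{\kappa r(N-1-z)} .$$

**Theorem 3.3.**

*(i) The stationary linear equilibria correspond one to one to the symmetric solutions of*
$$\phi(Z)=D(Z),\qquad I<Z<(N-1)I. \tag{3.2}$$
*The correspondence is given by (2.3) with $C=C_0^{1/2}ZC_0^{1/2}$ and $\Lambda=C_0^{1/2}\ell(Z)C_0^{1/2}$. In particular, $\Lambda$ is symmetric and $\Lambda>\Lambda_0$.*

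*(ii) In every equilibrium, $C(t)>C_0$ for all $t$. Hence, in every linear equilibrium, each investor with $x^a\ne\bar x$ has strictly higher costs than without the dark pool. For nonlinear equilibria this holds in the small position limit (3.1).*

*(iii) In every equilibrium, $(C(t),M(t))$ converges as $t\to\infty$ to the matrices of a stationary linear equilibrium.*

For fixed price impact, a dark pool lowers the liquidation costs. Part (ii) reverses this conclusion. The cause is the right hand side of (2.6): an investor who expects to sell in the dark pool withholds supply at the exchange in order to support the crossing price.

### 3.4 Coexistence of the two venues

Lemma 5.1 shows that $\phi$ increases strictly on $[1,z^*]$ and decreases strictly on $[z^*,N-1]$, for some $z^*\in(1,N-1)$. Put
$$\phi^*:=\phi(z^*),\qquad \psi^*:=\max_{1\le z\le N-1}z\phi(z),$$
and let $f:[0,\phi^*]\to[z^*,N-1]$ be the inverse of the decreasing branch. These objects depend only on $r$, $N$ and $\kappa$. Consider the recursion
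$$Z_0:=(N-1)I,\qquad Z_{k+1}:=f\big(D(Z_k)\big), \tag{3.3}$$
which *stops* as soon as $D(Z_k)\le\phi^*I$ fails.

**Theorem 3.4.**

*(i) The following are equivalent:*

- *(a) an equilibrium exists;*
- *(b) a stationary linear equilibrium exists;*
- *(c) the recursion (3.3) never stops.*

*In this case $Z_k$ decreases to a solution of (3.2) that dominates every other solution.*

*(ii) If an equilibrium exists, one also exists after any of the intensities $\theta_S$ are lowered to smaller positive values.*

*(iii) There is a number $s^*>0$ such that the market with intensities $(s\theta_S)_{S\in\mathcal S}$, $s>0$, has an equilibrium if and only if $s\le s^*$. It satisfies*
$$\psi^*\le s^*\gamma_1<(N-1)\phi^*. \tag{3.4}$$
*Neither constant can be improved uniformly in $n$ and $\Sigma$, even among asynchronous pools.*

For an asynchronous pool with common rate $\theta$ and average pairwise correlation $\bar\rho$, we have
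$$\theta\big(1+(n-1)\bar\rho\big)\le\gamma_1\le n\theta.$$
If $\bar\rho$ is bounded below by a positive constant, Theorems 3.2 and 3.4 therefore give a critical rate of order $1/n$, for fixed $r$, $N$ and $\kappa$.

## 4 Properties of the equilibria

Throughout this section, $0<\kappa\le1$.

### 4.1 A single asset

For $n=1$, Equation (3.2) reads $z\phi(z)=\theta$ and reduces to a quadratic equation. It has two solutions for $\theta<\psi^*$, one for $\theta=\psi^*$, and none for $\theta>\psi^*$. For $\kappa=1$, the discriminant shows that $\psi^*$ solves
$$3\psi^*+\sqrt{8\psi^*(r+\psi^*)}=r(N-2).$$
This is the picture found by Antill and Duffie (2021), to whom the single asset form of the neutrality in Theorem 3.2 is also due. Even here, Theorem 3.4 adds that nonlinear or time dependent strategies do not move the threshold.

### 4.2 Dependence on the execution intensities

We call a stationary linear equilibrium *liquid* if $Z\le z^*I$.

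**Proposition 4.1.**

*(i) There is at most one liquid equilibrium, and there is one if $\gamma_1\le\phi^*$. The largest eigenvalue $z$ of its matrix $Z$ satisfies $\phi(z)\le\gamma_1\le z\phi(z)$.*

*(ii) Let $n\ge2$, $\gamma_1>\psi^*$ and $\gamma_2\le\phi^*$. In every stationary linear equilibrium there is a portfolio $y\neq0$ with*
$$y^\top Cy\ge f(\gamma_2)\,y^\top C_0y,\qquad y^\top\Lambda y\ge\frac{r(N-2)(z^*-1)}{2\kappa z^*\gamma_2}\;y^\top\Lambda_0y .$$

The liquid equilibrium tends to the benchmark as the intensities tend to zero. By (i), the most affected portfolio suffers at least as much as a single asset that is crossed at rate $\gamma_1$ does in its better equilibrium.

Part (ii) describes a market with one dominant factor, where $\gamma_2$ is small. Recall that $f(0)=N-1$ and $(N-1)C_0=G$. Once $\gamma_1$ exceeds the single asset threshold, some portfolio therefore costs almost as much as if it could not be traded at all.

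The dark pool also destroys the uniqueness of the linear equilibrium.

**Proposition 4.2.** *Let $\gamma_1<\phi^*$. For each $k=0,\dots,n$ there is a stationary linear equilibrium in which exactly $k$ eigenvalues of $Z$ exceed $z^*$. For asynchronous pools and Lebesgue almost all $(\Sigma,\theta_1,\dots,\theta_n)$ with $\gamma_1<\phi^*$, there are at least $\binom nk$ of them, and hence at least $2^n$ in total.*

### 4.3 Dependence on correlation

Consider an asynchronous pool with common rate $\theta$ and $n\ge2$ assets. Suppose that all variances are equal and all pairwise correlations equal $\rho\in(0,1)$. Put
$$\rho_1:=1+(n-1)\rho,\qquad \beta:=\frac{1-\rho}{\rho_1}.$$
Then $\gamma_1=\theta\rho_1$ and $\gamma_2=\beta\gamma_1$.

**Proposition 4.3.**

*(i) An equilibrium exists if and only if*
$$\theta\le\theta_n^*:=\frac1n\max_{0\le v\le\phi^*}\Big(vf(v)+(n-1)\beta v f(\beta v)\Big).$$
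*Moreover,*
$$\lim_{n\to\infty}\rho_1\theta_n^*=\max_{0\le v\le\phi^*}v\big(\rho f(v)+(1-\rho)(N-1)\big). \tag{4.1}$$

*(ii) Let $\kappa=1$. Then $\psi^*<\frac52\phi^*$. If $\gamma_1\le\phi^*$, consider the liquid equilibrium and an investor whose current $y$ has independent standard normal coordinates. In each asset, her expected dark volume per unit of time is at most $1/(2\sqrt{\rho_1})$ times her expected exchange volume.*

For example, let $\kappa=1$, $n=500$ and $\rho=0.3$, so that $\rho_1=150.7$. At $\gamma_1=\phi^*$, the dark volume in (ii) is at most $4.1\%$ of the exchange volume. Yet multiplying $\theta$ by $5/2$ puts the market in the regime of Proposition 4.1(ii). In this model, a small dark volume in every stock does not show that the market is far from a collapse of liquidity.

### 4.4 Balanced executions

Let $\bar\theta:=\frac1n\sum_S|S|\theta_S$ be the average rate at which an asset is crossed.

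**Proposition 4.4.** *For any family $\mathcal S$, an equilibrium can exist only if $\bar\theta\le\psi^*$. In every stationary linear equilibrium, the largest eigenvalue of $Z$ is at least the smallest solution $z_-\ge1$ of $z\phi(z)=\bar\theta$. The balanced pool attains both bounds: for all $n$, $\Sigma$ and $\bar\theta\le\psi^*$, it has an equilibrium with $Z=z_-I$.*

Kratz and Schöneborn suggest balanced executions as a way for a dark pool to attract orders. Proposition 4.4 shows that they also maximize the crossing rate that the exchange can sustain.

## 5 Proofs of the main results

### 5.1 Proof of Theorem 3.1

**Step 1: a uniform tail estimate.** Write $|\mathbf x|_G^2=\sum_bx^{b\top}Gx^b$. An investor can abstain from trading, so
$$J^a(t,\mathbf x)\le x^{a\top}Gx^a. \tag{5.1}$$
Payments between investors cancel. Hence $\sum_aJ^a$ equals the total risk costs and is nonnegative. Together with (5.1), this gives
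$$|J^a(t,\mathbf x)|\le|\mathbf x|_G^2. \tag{5.2}$$
Let $\mathbf X$ be the equilibrium profile started at $(t,\mathbf x)$, and put
$$\tau(s):=\int_s^\infty re^{-r(v-t)}\,\mathbb E|\mathbf X(v)|_G^2\,dv .$$
By the Markov property and (5.1), for almost all $s$,
$$\tau(s)=e^{-r(s-t)}\,\mathbb E\sum_aJ^a(s,\mathbf X(s))\le e^{-r(s-t)}\,\mathbb E|\mathbf X(s)|_G^2=-\tau'(s)/r.$$
Thus $\tau(s)\le e^{-r(s-t)}|\mathbf x|_G^2$.

Discounts, selling rates and fills grow at most linearly in $|\mathbf X|$. The absolute costs that an investor accrues after time $s$ are therefore at most
$$c_1e^{-r(s-t)}|\mathbf x|_G^2. \tag{5.3}$$
The constant $c_1$ depends on the strategy only through the constants in Definition 2.1(i) and (iii).

**Step 2: linearization.** Put $\xi^\varepsilon(t,x,p):=\varepsilon^{-1}\xi(t,\varepsilon x,\varepsilon p)$, and define $\eta_S^\varepsilon$ likewise. The matching rule is positively homogeneous and the costs are quadratic. The rescaled strategy is therefore an equilibrium with the same constants, and its costs are $J^{a,\varepsilon}(t,\mathbf x)=\varepsilon^{-2}J^a(t,\varepsilon\mathbf x)$. As $\varepsilon\downarrow0$, it converges pointwise to
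$$\xi^0=K(t)x-B(t)p,\qquad \eta^0_S=L_S(t)x+Q_S(t)p .$$
These coefficients are bounded and continuous. Moreover, $v^\top Bv\ge c|v|^2$ for all $v$, and $M=(N-1)B$.

By uniform monotonicity, the clearing discounts converge as well. Hence the coefficients of the state equation converge pointwise, with a common Lipschitz constant. Gronwall's inequality and dominated convergence show that the profiles converge in $L^2$, uniformly on bounded time intervals, whenever the initial profiles converge.

The bound (5.3) is uniform in $\varepsilon$ and passes to the limit by Fatou's lemma. Consequently,
$$J^{a,\varepsilon}(t,\mathbf x^\varepsilon)\to J^{a,0}(t,\mathbf x)\quad\text{whenever }\mathbf x^\varepsilon\to\mathbf x, \tag{5.4}$$
where $J^{a,0}$ denotes the costs when everybody follows $(\xi^0,\eta^0)$.

Call a deviation *short* if the investor enforces a constant discount and submits constant dark orders on $(t,t+h]$, and afterwards either abstains or follows the strategy. Short deviations are admissible. Their costs converge as $\varepsilon\downarrow0$, by the same Gronwall argument on $[t,t+h]$ together with (5.2) and (5.4). Therefore no short deviation from $(\xi^0,\eta^0)$ is profitable. Steps 3 and 4 concern this linearized strategy.

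**Step 3: the equilibrium price.** Let all investors hold $\bar x$. By symmetry nobody trades, and each has costs $\bar x^\top G\bar x$. Let investor $a$ enforce the discount $p$ on $(t,t+h]$, place no dark orders, and then abstain. Her costs change by
$$\mathbb E\int_t^{t+h}e^{-r(s-t)}u^\top(p-2GX^a)\,ds=h(N-1)(Bp-K\bar x)^\top(p-2G\bar x)+o(h).$$
With $p=2G\bar x+\delta$, it follows that
$$\delta^\top(2BG-K)\bar x+\delta^\top B\delta\ge0$$
for all $\delta$ and $\bar x$. Hence $K=2BG=2MC_0$, and $\xi^0$ has the form (2.3).

**Step 4: the first order conditions.** Let $\bar x=0$. No deviation can change this. If everybody follows the linearized strategy, the discount is zero, and the orders $L_SX^b$ add up to zero and are filled. Each position then solves
$$dX=-KX\,ds-\sum_SL_SX(s-)\,d\pi_S,$$
and there are no payments. Thus $J^{a,0}(t,\mathbf x)=x^{a\top}C(t)x^a$ for some $C(t)>0$. This proves (3.1), and (5.1) gives $C\le G$.

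On each interval $[0,T]$, $C$ solves the linear Lyapunov equation of these dynamics with terminal value $C(T)$. Hence $C$ is continuously differentiable, and this equation says that
$$H\big(t,y,0,(L_Sy)_S\big)=0\quad\text{for all }y. \tag{5.5}$$

Consider a short deviation with discount $\delta$, followed by a return to the strategy. By (2.5), it changes the costs by $hH(t,y,\delta,q)+o(h)$. Here $y=x^a$, and $q$ consists of the fills that her orders would receive at time $t$.

We claim that every triple $(y,\delta,q)$ arises in this way. By Definition 2.1(iv), there is a vector $v$ with $(L_S(t)v)_i\ne0$ for all $i\in S\in\mathcal S$. Give each of the other investors the position $-y/(N-1)$. Then add $\lambda v$ to one of these positions and subtract it from another, which is possible because $N\ge3$. As $\lambda\to\infty$, the other investors' buy and sell volumes tend to infinity in every asset of every $S$. The fill of investor $a$ is continuous in her order, and it approaches the entire opposite volume as her order tends to $\pm\infty$. For large $\lambda$ she can therefore obtain the prescribed fills $q$.

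It follows that $H\ge0$ everywhere. By (5.5), $H(t,y,\cdot,\cdot)$ is minimal at $\delta=0$, $q_S=L_Sy$. The first order condition in $q_S$ gives $L_S=C_S^+C$. The one in $\delta$ gives (2.6), and (5.5) becomes (2.7).

**Step 5: linear equilibria.** A linear equilibrium coincides with its linearization, and by Step 3 its clearing discount is $2G\bar x$. Its orders add up to zero for all profiles, so $Q_S=-\frac12L_SG^{-1}$. This is (2.3). Along the equilibrium we have $H=0$. Since $C$ is bounded, (2.5) yields (2.4) as in the proof of Proposition 2.3. ∎

### 5.2 Proofs of Theorems 3.2 and 3.3

Consider any equilibrium and the functions $C$ and $M$ of Theorem 3.1. For the moment, $\kappa\in[0,1]$ is arbitrary and $\mathcal S$ may be empty. Put $\hat M:=C_0^{1/2}MC_0^{1/2}$ and $D=D(Z)$. Equations (2.6) and (2.7) become
$$2\hat M^\top Z-2\hat M=\kappa DZ, \tag{5.6}$$
$$Z'=rZ-r(N-1)I+2\hat M^\top Z+2Z\hat M+ZDZ. \tag{5.7}$$
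Fix $t$ and use an orthonormal eigenbasis of $Z(t)$, with eigenvalues $z_k>0$. Multiply entry $(l,k)$ of (5.6) by $z_l$ and add entry $(k,l)$. This gives
$$2(z_kz_l-1)\hat M_{kl}=\kappa z_l(z_k+1)D_{kl}. \tag{5.8}$$
For $k=l$ we obtain
$$2(z_k-1)\hat M_{kk}=\kappa z_kD_{kk}, \tag{5.9}$$
and $\hat M_{kk}>0$ by Definition 2.1(iii).

*Proof of Theorem 3.2.* The right hand side of (5.9) vanishes, so $Z(t)=I$ for all $t$. By (5.6), $\hat M$ is symmetric. By (5.7),
$$4\hat M=r(N-2)I-D(I).$$
This matrix is positive definite if and only if $\gamma_1<r(N-2)$. We have shown necessity, the formulas, and uniqueness among linear equilibria. Sufficiency follows from Proposition 2.3. ∎

*Proof of Theorem 3.3.* Now $\kappa D>0$, so (5.9) gives $z_k>1$ for all $k$. Together with Theorem 3.1, this proves (ii).

We can therefore solve (5.8) for $\hat M$ and insert the result into (5.7). We obtain $Z'_{kl}=\omega_{kl}D_{kl}-r(N-1-z_k)\mathbf 1_{k=l}$, where
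$$\omega_{kl}:=z_kz_l\Big(1+\kappa\,\frac{z_k+z_l+2}{z_kz_l-1}\Big)\ge1 .$$
Since $\omega_{kk}\phi(z_k)=r(N-1-z_k)$, this is
$$Z'_{kl}=\omega_{kl}\big(D(Z)-\phi(Z)\big)_{kl}. \tag{5.10}$$

(i) In a stationary equilibrium $Z'=0$, so $D(Z)=\phi(Z)$. As $D>0$, the eigenvalues of $Z$ lie in $(1,N-1)$. Moreover, $D$ is diagonal in the chosen basis. By (5.8), so is $\hat M$, and
$$\hat M_{kk}=\frac{\kappa z_k\phi(z_k)}{2(z_k-1)}=\frac1{\ell(z_k)}. \tag{5.11}$$
A stationary linear equilibrium is thus determined by $Z$.

Conversely, let $Z$ solve (3.2) and put $\hat M=\ell(Z)^{-1}$. Then (5.6) and (5.7) hold. By (5.11), $\hat M\ge\frac\kappa2D\ge\frac{\kappa^2}4D$, so Proposition 2.3 applies. Finally, $\ell$ is strictly increasing on $[1,N-1)$ and $\ell(1)C_0=\Lambda_0$. Hence $\Lambda>\Lambda_0$.

(iii) Let $F'=\phi$ and define
$$\Phi(Z):=\operatorname{tr}F(Z)-\sum_S\theta_S\log\det\big(C_0^{1/2}ZC_0^{1/2}\big)_{SS}. \tag{5.12}$$
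This function is real analytic near the compact set $\{I\le Z\le(N-1)I\}$, which contains the trajectory. Its gradient for the trace inner product is $\nabla\Phi=\phi(Z)-D(Z)$. By (5.10),
$$-\frac d{dt}\Phi(Z(t))=\sum_{k,l}\omega_{kl}(\nabla\Phi)_{kl}^2\ge|\nabla\Phi|^2 . \tag{5.13}$$

The function $\hat M$ is bounded, and $D(Z)\ge D(I)/(N-1)>0$. By (5.9), the $z_k$ stay away from $1$, so the weights $\omega_{kl}$ have a uniform upper bound $\bar\omega$. Then $|Z'|\le\bar\omega|\nabla\Phi|$, and Theorem A.2 shows that $Z(t)$ converges.

By (5.13), $|\nabla\Phi(Z(t))|^2$ is integrable over $[0,\infty)$. The limit is therefore a critical point of $\Phi$, and it solves (3.2) because $D>0$. By (5.8), the linear equation (5.6) for $\hat M$ is uniquely solvable whenever $Z>I$. Its solution depends continuously on $Z$, so $M(t)$ converges too. ∎

### 5.3 Proof of Theorem 3.4

A decreasing function need not reverse the order of non-commuting matrices. The key step is that $f$ does.

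**Lemma 5.1.** *The function $\phi$ has exactly one critical point $z^*$ in $(1,N-1)$. If $0\le A\le A'\le\phi^*I$, then $f(A)\ge f(A')$.*

*Proof.* The finite zeros of $\phi$ are $1$ and $N-1$. Its poles are $0$, $0$ and $1-2\kappa<1$. Thus $\phi$ is a real rational map of degree three, and it has four critical points on the Riemann sphere, counted with multiplicity.

One of them is the multiple pole $0$. Since $\phi$ vanishes at $1$, $N-1$ and $\infty$, there is another in $(1,N-1)$ and a third in $(N-1,\infty)$. Non-real critical points occur in conjugate pairs, so all four lie in $\mathbb R\cup\{\infty\}$. The number in $(1,N-1)$ is odd, because $\phi'(1)>0>\phi'(N-1)$, and it is at most two. Hence it is one.

All critical values of $\phi$ lie in $\mathbb R\cup\{\infty\}$. Therefore $\phi$ is an unbranched covering over the upper half plane $\mathbb H$, which is simply connected. The inverse branch $f$ thus continues analytically from $(0,\phi^*)$ to $\mathbb H$, with $\phi(f(\zeta))=\zeta$.

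This identity shows that $f$ takes no value in $\mathbb R\cup\{\infty\}$ on $\mathbb H$. So $\operatorname{Im}f$ has constant sign there. The sign is negative, because $f'<0$ on $(0,\phi^*)$. By Theorem A.1, $-f$ is operator monotone on $(0,\phi^*)$. The statement for the closed interval follows by continuity. ∎

*Proof of Theorem 3.4.* Call $W>0$ a *subsolution* if
$$D(W)\le\phi^*I\quad\text{and}\quad W\le f(D(W)).$$
Every solution of (3.2) is a subsolution, since $z\le f(\phi(z))$ on $[1,N-1]$.

Let $W$ be a subsolution. Then $W\le Z_0$. If $W\le Z_k$, then $D(Z_k)\le D(W)\le\phi^*I$, so $Z_{k+1}$ is defined. By Lemma 5.1,
$$Z_{k+1}=f(D(Z_k))\ge f(D(W))\ge W.$$
Hence the recursion never stops, and all its terms dominate $W$.

(i) Theorem 3.3(iii) shows that (a) implies (b), and the converse is trivial. We have just seen that (b) implies (c).

Assume (c). The map $f\circ D$ preserves the order and $Z_1\le Z_0$, so the sequence decreases. It is bounded below by $z^*I$. Its limit satisfies $Z=f(D(Z))$, and hence $\phi(Z)=D(Z)$. As $D(Z)>0$, we have $Z<(N-1)I$. The limit therefore solves (3.2), and it dominates every subsolution.

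(ii) Lowering the intensities lowers $D(W)$. By Lemma 5.1, a subsolution remains a subsolution.

(iii) Let $\bar z$ maximize $z\phi(z)$ on $[1,N-1]$. If $s\gamma_1\le\psi^*$, then
$$sD(\bar zI)\le\frac{s\gamma_1}{\bar z}I\le\phi(\bar z)I.$$
Thus $\bar zI$ is a subsolution for the intensities $s\theta_S$, and an equilibrium exists.

Conversely, let $Z$ solve (3.2) for these intensities, and let $z<N-1$ be its largest eigenvalue. Then $sD(I)/z\le sD(Z)\le\phi^*I$. Hence $s\gamma_1<(N-1)\phi^*$.

By (ii), the values of $s$ that admit an equilibrium form an interval with endpoints $0$ and $s^*<\infty$. As $s\uparrow s^*$, the corresponding solutions have a limit point $Z$ with $I\le Z\le(N-1)I$ and $\phi(Z)=s^*D(Z)>0$. This $Z$ solves (3.2) for $s^*$. So $s^*$ belongs to the interval, and (3.4) follows.

The lower constant is attained for $n=1$, by Section 4.1. The upper constant is approached by letting $\rho\downarrow0$ in (4.1). The proof of (4.1) below uses only part (i). ∎

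## 6 Proofs of the results of Section 4

*Proof of Proposition 4.1.* (i) Let $A$ and $A'$ be symmetric, with eigenvalues $a_k$, $a'_l$ and orthonormal eigenvectors $v_k$, $v'_l$. For any function $g$,
$$\operatorname{tr}\big[(A-A')(g(A)-g(A'))\big]=\sum_{k,l}(a_k-a_l')\big(g(a_k)-g(a'_l)\big)(v_k^\top v_l')^2 .$$
Suppose that $Z\neq W$ are two liquid solutions. Taking $g=\phi$ shows that $\operatorname{tr}[(Z-W)(\phi(Z)-\phi(W))]>0$. Taking $g(a)=1/a$ for the principal submatrices of the two cost matrices shows that $\operatorname{tr}[(Z-W)(D(Z)-D(W))]\le0$. This contradicts (3.2).

Let $\gamma_1\le\phi^*$, and let $f_-$ be the inverse of $\phi$ on $[1,z^*]$. For $Z\ge I$ we have $0<D(Z)\le D(I)\le\phi^*I$. Hence $f_-\circ D$ maps the compact convex set $\{I\le Z\le z^*I\}$ continuously into itself. By Brouwer's theorem it has a fixed point, which solves (3.2).

For a liquid solution with largest eigenvalue $z$, the largest eigenvalue of $D(Z)=\phi(Z)$ is $\phi(z)$. The stated bounds follow from $D(I)/z\le D(Z)\le D(I)$.

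(ii) Label the eigenvalues of $Z$ so that $\phi(z_1)\ge\dots\ge\phi(z_n)$. Since $\phi(Z)=D(Z)\le D(I)$, we have $\phi(z_k)\le\gamma_k$.

Suppose that $z_k<z^*$ for all $k\ge2$. As $\phi$ increases on $[1,z^*]$, the eigenvalue $z_1$ is then the largest one. It follows that $\gamma_1\le z_1\phi(z_1)\le\psi^*$, a contradiction.

Thus $z_k\ge z^*$ for some $k\ge2$, and $z_k=f(\phi(z_k))\ge f(\gamma_2)$. By (5.11),
$$\ell(z_k)\ge\frac{2(z^*-1)}{\kappa z^*\gamma_2}.$$
Take $y=C_0^{-1/2}v$, where $v$ is an eigenvector for $z_k$. ∎

*Proof of Proposition 4.2.* Let $\mathcal U_k$ be the compact set of symmetric matrices whose $k$ largest eigenvalues lie in $[z^*,N-1]$ and whose other eigenvalues lie in $[1,z^*]$. For $s\in[0,1]$, consider the flow
$$Z'=D_s(Z)-\phi(Z),\qquad D_s(Z):=(1-s)D(Z)+s\tfrac{\phi^*}2I .$$
It is the negative gradient flow of
$$(1-s)\Phi(Z)+s\operatorname{tr}\big(F(Z)-\tfrac{\phi^*}2Z\big),$$
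with $\Phi$ as in (5.12). On $\mathcal U_k$ we have $0<D_s<\phi^*I$.

A boundary point of $\mathcal U_k$ has an eigenvalue in $\{1,z^*,N-1\}$. The quadratic form $Z'$ is positive definite on an eigenspace for $1$ or $N-1$, and negative definite on an eigenspace for $z^*$. All eigenvalues at such a level therefore cross it strictly. At $1$ or $N-1$, the orbit leaves $\mathcal U_k$ in one time direction. At $z^*$, the number of eigenvalues above $z^*$ is different just before and just after the crossing, so the orbit again leaves $\mathcal U_k$ in one direction. Thus no complete orbit contained in $\mathcal U_k$ meets its boundary.

For $s=1$, the eigenvectors are constant and each eigenvalue solves $z'=\phi^*/2-\phi(z)$. This equation has rest points $\zeta_-<z^*<\zeta_+$. Every other solution in $[1,z^*]$ or $[z^*,N-1]$ leaves its interval in one time direction. The complete orbits in $\mathcal U_k$ are therefore the constant matrices with $k$ eigenvalues $\zeta_+$ and $n-k$ eigenvalues $\zeta_-$.

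These matrices form a copy of the Grassmannian of $k$-planes in $\mathbb R^n$. In the normal directions, the Hessian has the nonzero eigenvalues $\phi'(\zeta_\pm)$. The mod 2 Betti numbers of this Grassmannian add up to $\binom nk$. By Theorem A.3, (3.2) has a solution in the interior of $\mathcal U_k$. If all solutions are nondegenerate, it has at least $\binom nk$ there.

It remains to prove generic nondegeneracy for asynchronous pools. Replace $C_0^{1/2}$ by any invertible $A$ with $A^\top A=C_0$ and write $C=A^\top ZA$. This only conjugates $Z$ by an orthogonal matrix. If $a_i$ are the columns of $A$, then (3.2) becomes $\phi(Z)=VV^\top$, where $V$ has the columns
$$\sqrt{\theta_i}\,\frac{a_i}{(a_i^\top Za_i)^{1/2}} .$$
For fixed $Z$, the map $(\theta,A)\mapsto V$ is a submersion. So is $V\mapsto VV^\top$ at invertible $V$. By the parametric transversality theorem, all solutions are nondegenerate for almost all $(\theta,A)$. Nondegeneracy depends on $A$ only through $A^\top A$, and $A\mapsto A^\top A$ is a submersion onto the positive definite matrices. The same therefore holds for almost all $(\theta,\Sigma)$. ∎

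*Proof of Proposition 4.3.* (i) If $Z$ is a function of $R$, then $C$ has constant diagonal. Consequently, $D(Z)=dR$ with $d=n\theta/\operatorname{tr}(RZ)$. By induction, all terms of (3.3) are functions of $R$.

If an equilibrium exists, Theorem 3.4(i) thus yields a solution $Z=f(dR)$ with
$$0<d\rho_1\le\phi^*,\qquad n\theta=\operatorname{tr}\big(dR\,f(dR)\big).$$
Conversely, any such $d$ gives a solution of (3.2). The eigenvalues of $R$ are $\rho_1$ and, with multiplicity $n-1$, $\beta\rho_1$. With $v=d\rho_1$, the condition reads
$$n\theta=vf(v)+(n-1)\beta vf(\beta v).$$
The right hand side is continuous and vanishes at $v=0$. The condition can therefore be met exactly when $\theta\le\theta_n^*$. Formula (4.1) follows from $\rho_1/n\to\rho$, $\beta\rho_1=1-\rho$, and the uniform convergence $f(\beta v)\to N-1$.

(ii) For $\kappa=1$, the functions $\phi(z)$ and $z\phi(z)$ are the products of the decreasing function $r(N-1-z)$ with
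$$\frac{z-1}{z^2(z+1)}\quad\text{and}\quad\frac{z-1}{z(z+1)},$$
respectively. These two factors decrease beyond $(1+\sqrt5)/2$ and $1+\sqrt2$. Hence $z^*\le(1+\sqrt5)/2$ and $\psi^*\le(1+\sqrt2)\phi^*<\frac52\phi^*$.

The liquid solution is unique, so it is invariant under permutations of the assets and commutes with $R$. The investor sells at rate $Ky$ at the exchange, where $K=2\ell(Z)^{-1}\ge2I/\ell(z^*)$. At rate $\theta$, she sells $(Cy)_i/c_{ii}$ of asset $i$ in the dark pool.

Since $C_0\le C\le z^*C_0$, we have $(C^2)_{ii}\le\|C\|\,c_{ii}\le z^*\rho_1c_{ii}^2$. Using $\theta\le\phi^*/\rho_1$ and (5.11), the ratio of the expected volumes is
$$\frac{\theta\sqrt{(C^2)_{ii}}}{c_{ii}\sqrt{(K^2)_{ii}}}\le\frac{\phi^*\ell(z^*)\sqrt{z^*}}{2\sqrt{\rho_1}}=\frac{z^*-1}{\sqrt{z^*\rho_1}}\le\frac1{2\sqrt{\rho_1}} .$$
∎

*Proof of Proposition 4.4.* If an equilibrium exists, then (3.2) has a solution by Theorem 3.4. Since $\operatorname{tr}(CC_S^+)=|S|$, the eigenvalues of any solution satisfy
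$$\sum_kz_k\phi(z_k)=\operatorname{tr}\big(ZD(Z)\big)=\operatorname{tr}(C\tilde C)=n\bar\theta .$$
Thus $\bar\theta\le\psi^*$. Moreover, $z_k\phi(z_k)\ge\bar\theta$ for some $k$, which implies $z_k\ge z_-$. For the balanced pool, $D(Z)=\bar\theta Z^{-1}$, so $Z=z_-I$ solves (3.2). ∎

## Appendix: Three classical theorems

**Theorem A.1** (Loewner; see Bhatia, 1997, Section V.4). *Suppose that a real function $g$ on an open interval continues analytically to the upper half plane and maps it into itself. Then $g(A)\le g(A')$ for all symmetric matrices $A\le A'$ with spectra in the interval.*

**Theorem A.2** (Łojasiewicz; see Absil, Mahony and Andrews, 2005, Section 2). *Let $\Phi$ be real analytic on an open subset of a Euclidean space. Let $Z$ be a continuously differentiable curve on $[0,\infty)$ that stays in a compact subset. Suppose that $-\frac d{dt}\Phi(Z)\ge c\,|\nabla\Phi(Z)|\,|Z'|$ for some $c>0$, and that $Z'=0$ whenever $\frac d{dt}\Phi(Z)=0$. Then $Z(t)$ converges as $t\to\infty$.*

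The last theorem combines the continuation property of the Conley index and its Morse inequalities (Conley, 1978; Conley and Zehnder, 1984) with the Thom isomorphism modulo 2.

**Theorem A.3.** *Let $(\Phi_s)_{s\in[0,1]}$ be a smooth family of functions near a compact subset $\mathcal U$ of a Euclidean space. Suppose that, for every $s$, no complete gradient orbit contained in $\mathcal U$ meets $\partial\mathcal U$. Suppose that, for $s=1$, these orbits form a nonempty closed connected manifold $Y$ of critical points, with nondegenerate Hessian in the normal directions. Then $\Phi_0$ has a critical point in $\mathcal U$. If all its critical points in $\mathcal U$ are nondegenerate, their number is at least $\dim H_*(Y;\mathbb Z_2)$.*
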